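\documentclass[aps,pra,reprint,nofootinbib,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Total robustness of magic determines the statistical complexity of quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the statistical complexity of quantum circuits depends on
the total amount of magic they consume, with no limit on the number of gates.
Consider the $n$-qubit unitaries implemented by Clifford gates, ancillas,
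measurements and feed-forward, together with one- and two-qubit gates whose
free robustnesses sum to at most $\Gamma\le 2^{n/4}$. We show that their
worst-case Rademacher and Gaussian complexities on $m$ samples are
$\Theta(\min\{1,(n+\Gamma^2)/\sqrt m\})$, and we find the optimal dependence
on the number of ancillas. Thus robustness $\Gamma$ stores $\Theta(\Gamma^4)$
bits, whereas $k$ $T$ gates store $\Theta(k^2)$. We also show that every
$n$-qubit state and diagonal unitary can be synthesized exactly with total
robustness $O(2^{n/4})$, the square root of the optimal $T$ count at constant
error, and that this cannot be improved even at constant fidelity. Finally,
when magic is supplied as single-qubit states and measured by the stabilizer
$\alpha$-R\'enyi entropy, we show that the worst-case cost of an $n$-qubit
state is $\Theta(2^{(1-\alpha)n/2})$ for $\alpha<1$, $\Theta(n)$ for
$\alpha=1$, and $\Theta(1)$ for $\alpha>1$.
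\end{abstract}

\maketitle

\section{Introduction}

Quantum machine learning uses families of quantum circuits as models to be
fitted to data \cite{Biamonte,Cerezo}. How much such a family can express,
and how many examples are needed to train it, are both governed by its
statistical complexity, of which the Rademacher and Gaussian complexities are
standard measures \cite{BM}.

Most bounds on the statistical complexity of quantum circuits count gates or
parameters \cite{CaroDatta,Caro,Ohno}. A refinement in Ref.~\cite{Caro} lets
one omit the gates that move little during training, but it adds their total
displacement to the bound, and that term does not decay with the number of
samples. Non-uniform bounds of PAC-Bayesian type are developed in
Ref.~\cite{PACBayes}. For classical neural networks, it has long been known
that the total size of the weights can replace their number
\cite{Bartlett98,GRS}. For quantum circuits, a natural counterpart of the
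size of the weights is magic, the resource that separates universal quantum
computation from classically simulable stabilizer circuits
\cite{AG,Veitch,HC}.

Bu, Koh, Li, Luo and Zhang asked how the amount of a quantum resource affects
statistical complexity \cite{Bu1,Bu2}. They proved in Ref.~\cite{Bu2}, for a
general resource theory, that $k$ uses of a channel of free robustness
$\gamma$ multiply the Rademacher complexity by at most $(1+2\gamma)^k$. They
describe the increase in terms of the product $k\gamma$, but the bound is
exponential in that product, and it comes with no matching lower bound. They
also asked about measurement-based computation and about other measures of
statistical complexity.

For $T$ gates, counting gives much more. A circuit with $k$ $T$ gates is
specified by $O((n+k)^2)$ bits, however many ancillas it uses, and the lookup
tables of Low, Kliuchnikov and Schaeffer store $\Omega(k^2)$ bits \cite{LKS}.
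Accordingly, the optimal $T$ count at constant error is $\Theta(2^{n/2})$ for
states and diagonal unitaries \cite{GKW} and $\Theta(2^n)$ for general
unitaries \cite{Berry}. These results do not settle the question about the
\emph{amount} of magic. A fixed amount can be spread over arbitrarily many
weak gates, as happens in Trotterized evolutions and in variational circuits
with small angles. The sum of the angles is also the relevant cost in
architectures where the error of a rotation is proportional to its angle
\cite{Toshio}.

In this work, we answer the question for magic, up to constant factors. We
take the standard free operations, namely Clifford gates, ancillas,
measurements and feed-forward, and we charge each remaining gate its free
robustness. We show that a total robustness $\Gamma$ gives a statistical
dimension of order $n^2+\Gamma^4$ (Theorem~\ref{thm:main}). The same methods
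show that the worst-case cost of an $n$-qubit state or diagonal unitary is
$\Theta(2^{n/4})$ (Theorem~\ref{thm:synth}). We then ask which measures of
magic admit a polynomial law of this kind. Among the stabilizer R\'enyi
entropies \cite{LOH}, they are exactly those of order $\alpha<1$
(Theorem~\ref{thm:renyi}).

Several ingredients come from earlier work. Replacing many small rotations by
a few random larger ones is the idea of qDRIFT \cite{Campbell} and of
small-angle synthesis \cite{Bothe}. We use an exact version at the level of
amplitudes \cite{BBCCGH,GD}, together with the counting arguments of
Refs.~\cite{LKS,GKW,Berry}. Cesa, Bernien and Pichler \cite{Cesa} showed that
a one-hot encoding can be teleported from a resource state and undone by
stabilizer operations. They build that state from a linear number of Toffoli
gates. Our upper bound on statistical complexity rests on a new inequality
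for the sum over all branches of an adaptive protocol
(Proposition~\ref{prop:key}). Our constructions use a $W$ state as the
resource, whose cost is only the square root of its length, and combine it
with Spencer's discrepancy theorem to obtain arbitrary phases exactly.

\section{Preliminaries}

Throughout, $n\ge2$. We write $A\lesssim B$ if $A\le CB$ for an absolute
constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{Function classes generated by quantum circuits}

A \emph{sample} is a pair $z=(\rho,E)$ consisting of an $n$-qubit state and
an effect $0\le E\le I$. A unitary $U$ and a set $\Omega$ of unitaries define
\begin{equation}
f_U(z)=\Tr[EU\rho U^\dagger],\qquad \cF(\Omega)=\{f_U:U\in\Omega\}.
\end{equation}
Ref.~\cite{Bu2} considers $\rho=\proj{x}$ and $E=\proj{y}$ for bit strings
$x,y$. We call these \emph{basis samples}.

\subsection{Statistical complexity}

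The empirical Rademacher complexity of a class $\mathcal G$ on
$S=(z_1,\dots,z_m)$ is
\begin{equation}
\hat R_S(\mathcal G)=\E\sup_{f\in\mathcal G}\frac1m\sum_{i=1}^m\epsilon_if(z_i),
\end{equation}
where the $\epsilon_i$ are independent uniform signs. Standard Gaussian
variables in place of the signs give the Gaussian complexity
$\hat G_S(\mathcal G)$. We say that $\mathcal G$ \emph{shatters} $d$ samples
if it takes every pattern of values in $\{0,1\}^d$ on them.

\subsection{Protocols with bounded total robustness}

Let $\mathcal O$ be the set of Clifford unitary channels. As in
Ref.~\cite{Bu2}, the free robustness $\gamma(\Psi)$ of a gate is the least
$\lambda\ge0$ for which its channel can be written as
\begin{equation}
\Psi=(1+\lambda)\Phi_1-\lambda\Phi_2,\qquad \Phi_1,\Phi_2\in\mathrm{Conv}(\mathcal O).
\end{equation}
Our results hold whether $\mathcal O$ acts on the qubits of the gate or on
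the whole register.

A \emph{protocol} acts on $n$ data qubits and $a$ ancillas that start in
$\ket0$. It is a finite tree. Each node applies a Clifford unitary, applies
an arbitrary one- or two-qubit unitary gate, or measures a qubit in the
computational basis and branches on the outcome. At the end the ancillas are
measured and reset. Each branch $b$ thus has a Kraus operator $K_b$ on the
data, and $\sum_bK_b^\dagger K_b=I$. The protocol \emph{implements} $U$ if
every $K_b$ is a multiple of $U$. It \emph{prepares} the state that it
outputs on the input $\ket{0^n}$. The \emph{cost} of a branch is the sum of
the free robustnesses of its gates, and the cost of the protocol is the
largest cost of a branch.

We write $\cU_a(\Gamma)$ for the set of unitaries that can be implemented
with $a$ ancillas at cost at most $\Gamma$. The value $a=\infty$ allows any
finite number of ancillas. Neither the number of gates nor the depth is
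restricted, and the Clifford gates are trainable. We require the implemented
map to be unitary because otherwise a protocol could measure a classical
input and print any function of it at no cost.

The cost is equivalent, up to constants, to the total angle of the
non-Clifford rotations (Lemma~\ref{lem:angle}). On a cluster state, a
rotation is performed by tilting one measurement away from a Pauli axis
\cite{RB}. Hence $\cU_\infty(\Gamma)$ also describes measurement-based
computations with total tilt of order $\Gamma$.

\section{Results}

\subsection{Statistical complexity bounds}

All our bounds involve the function
\begin{equation}
d_a(t)=n^2+nt+t\min\{a,t\}.
\end{equation}

\begin{thm}\label{thm:main}
For $0\le a\le\infty$, $0\le\Gamma\le2^{n/4}$ and $m\ge1$,
\begin{equation}\label{eq:main}
\sup_{|S|=m}\hat R_S\big(\cF(\cU_a(\Gamma))\big)\asymp
\min\bigg\{1,\sqrt{\frac{d_a(\Gamma^2)}{m}}\bigg\},
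\end{equation}
and the same holds for $\hat G_S$. The upper bound is valid for every
$\Gamma\ge0$. If $a\le\Gamma$, the lower bound is attained by circuits
without intermediate measurements. If $\Gamma^2\ge n$, it is attained on
basis samples.
\end{thm}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. With unlimited
ancillas it gives $d_\infty(\Gamma^2)\asymp n^2+\Gamma^4$. A circuit with $k$
$T$ gates is specified by $O(d_a(k))$ bits, so the theorem says that
robustness $\Gamma$ is worth $\Gamma^2$ $T$ gates when it is spread over weak
gates. Spent on $T$ gates directly, it buys only $O(\Gamma)$ of them.

The fourth power leads to a fourth-root law for synthesis. For a Boolean
function $g$ on $n$ bits, let $O_g\ket x=(-1)^{g(x)}\ket x$ and
$\ket{\psi_g}=O_g\ket{+}^{\otimes n}$. Let $F_{a,\Gamma}(g)$ be the supremum
of $\bra{\psi_g}\tau\ket{\psi_g}$ over the states $\tau$ that can be prepared
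with $a$ ancillas at cost at most $\Gamma$.

\begin{thm}\label{thm:synth}
Let $n\le a\le\infty$. With $a$ ancillas, every $n$-qubit pure state can be
prepared exactly, and every $n$-qubit diagonal unitary can be implemented
exactly, at cost
\begin{equation}\label{eq:synth}
O\big(2^{n/4}+\sqrt{2^n/a}\big).
\end{equation}
Without intermediate measurements, cost $O(2^{n/3}+\sqrt{2^n/a})$ suffices.
Conversely, for a uniformly random $g$,
\begin{equation}\label{eq:converse}
\E_g\,F_{a,\Gamma}(g)\lesssim 2^{-n}\,d_a(\Gamma^2).
\end{equation}
Hence, for any fixed positive fidelity and large $n$, the bound
\eqref{eq:synth} is optimal up to a constant factor. The bound without
measurements is optimal when $a\le2^{n/3}$.
\end{thm}

The proof is in Appendix~\ref{app:synth}. Unlike the $T$ count, the total
robustness stays bounded as the error tends to zero. We illustrate the two
theorems with examples.

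\medskip
\noindent\textit{\textbf{Example 1}}:
Take $n$-qubit Clifford circuits with at most $k$ uses of a one- or two-qubit
unitary gate of free robustness $\gamma$, and no ancillas. Ref.~\cite{Bu2}
bounds their Rademacher complexity by $O((1+2\gamma)^kn/\sqrt m)$, until the
prefactor reaches a ceiling set by the largest $n$-qubit robustness.
Theorem~\ref{thm:main} gives
\begin{equation}
\hat R_S\lesssim\frac{n+k\gamma\sqrt n}{\sqrt m}.
\end{equation}
The growth in the total robustness is therefore linear without ancillas. With
ancillas and feed-forward it becomes quadratic.

\medskip
\noindent\textit{\textbf{Example 2}}:
Let $n$ be even and $L=2^{n/2}$. Write $e_y$ for the $L$-bit string whose
only $1$ is in position $y$, and let $\ket{W_L}=L^{-1/2}\sum_y\ket{e_y}$. This
state costs at most $\pi\sqrt L$. Stabilizer operations can consume it to
perform $\ket x\mapsto\ket x\ket{e_x}$, and they can undo this map for free
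(Lemma~\ref{lem:onehot}). To implement $O_g$, encode both halves of the input
in this way. Then, as in the usual lookup circuit \cite{Berry}, apply $CZ$
between qubit $y$ of the first encoding and qubit $y'$ of the second whenever
$g(y,y')=1$, and undo the encodings. A table of $2^n$ bits is thus queried
exactly at cost at most $2\pi\,2^{n/4}$.

\subsection{Dependence on the measure of magic}

Next, suppose that the protocol has no non-Clifford gates, and that its
ancillas start instead in a product of pure single-qubit states, which we
call the \emph{supply}. The stabilizer $\alpha$-R\'enyi entropy \cite{LOH} is
additive. For a qubit with Bloch vector $(r_1,r_2,r_3)$ it equals
\begin{equation}
M_\alpha=\frac1{1-\alpha}\log\frac{1+\sum_{i:\,r_i\ne0}|r_i|^{2\alpha}}2,
\end{equation}
with the limit $M_1=-\frac12\sum_ir_i^2\log r_i^2$.

\begin{thm}\label{thm:renyi}
Fix $0\le\alpha<\infty$ and $0<\varepsilon\le1/2$. Let $\mu_\alpha(n)$ be the
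infimum of the numbers $M$ such that every $n$-qubit pure state can be
prepared within trace distance $\varepsilon$ from some supply with
$M_\alpha\le M$. As $n\to\infty$,
\begin{equation}
\mu_\alpha(n)=
\begin{cases}
\Theta(2^{(1-\alpha)n/2}), & 0\le\alpha<1,\\
\Theta(n), & \alpha=1,\\
\Theta(1), & \alpha>1,
\end{cases}
\end{equation}
with constants that depend on $\alpha$ and $\varepsilon$. The same holds for
implementing every $O_g$ within diamond distance $\varepsilon$. The supply
can be taken to consist of copies of one state that does not depend on the
target.
\end{thm}

Here both distances are normalized to lie in $[0,1]$. The proof is in
Appendix~\ref{app:renyi}. The case $\alpha=0$ counts magic states and
recovers the known $T$-count scaling \cite{LKS,GKW}, while $\alpha=1/2$ agrees
with Theorem~\ref{thm:synth}. In statistical terms, the largest table whose
entries can be set freely with entropy $M$ has size
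$\Theta(M^{2/(1-\alpha)})$ for $\alpha<1$ and $2^{\Theta(M)}$ for $\alpha=1$.
For $\alpha>1$, which includes the widely used $M_2$, a constant amount of
entropy realizes every labeling of the $2^n$ inputs.

\subsection{Generalization error bounds}

We use the loss $1-f_U(z)$ of Ref.~\cite{Bu2}. Let $er_D(U)$ be its mean under
a distribution $D$, and let $er_S(U)$ be its average over $S\sim D^m$.

\begin{prop}\label{prop:gen}
With probability at least $1-\delta$, every $U\in\cU_a(\Gamma)$ satisfies
\begin{equation}
er_D(U)-er_S(U)\lesssim\sqrt{\frac{d_a(\Gamma^2)+\log(2/\delta)}m}.
\end{equation}
Conversely, let $\Gamma\le2^{n/4}$. For every learner that maps $m$ samples
to a channel, there is a $D$ for which its expected error exceeds
$\inf_{U\in\cU_a(\Gamma)}er_D(U)$ by
$\Omega(\min\{1,\sqrt{d_a(\Gamma^2)/m}\})$.
\end{prop}

Thus $\Theta(d_a(\Gamma^2)/\varepsilon^2)$ samples are necessary and
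sufficient for a small expected excess error $\varepsilon$. We prove this in
Appendix~\ref{app:gen}, where we also treat two other measures of statistical
complexity. In the same range of $\Gamma$, the fat-shattering dimension at any
fixed scale up to $1/2$ is $\Theta(d_a(\Gamma^2))$. The pseudo-dimension is at
least $2^{n-1}$ for every $\Gamma>0$, so the total robustness does not
control it.

\section{Conclusion}

We have determined, up to constant factors, the worst-case statistical
complexity of quantum circuits as a function of their total free robustness
and their number of ancillas. With unlimited ancillas, the number of samples
needed for learning scales as $n^2+\Gamma^4$, which gives the total
robustness an operational meaning with matching upper and lower bounds. We
have also determined the worst-case cost of an $n$-qubit state in total
robustness, and in the stabilizer R\'enyi entropies of a product supply.

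Our constructions save magic, not gates. They use exponentially many Clifford
gates and small rotations, and they do not lower the $T$ count. Two questions
remain open. Without intermediate measurements and with unlimited ancillas,
we only show that the dimension lies between $n^2+n\Gamma^2+\Gamma^3$ and
$n^2+\Gamma^4$, so we do not know whether feed-forward is needed for the
fourth power. We have also not determined the total robustness needed for a
general $n$-qubit unitary.

\appendix
\onecolumngrid

\section{Basic facts}\label{app:facts}

We write $\inner XA=\Tr[X^\dagger A]$ and $\norm A_2^2=\inner AA$. We use the
following known results.

\begin{enumerate}
\item[(F1)] (Sudakov--Fernique \cite{Vershynin}.) If two centered Gaussian
processes satisfy $\E(X_u-X_v)^2\le\E(Y_u-Y_v)^2$ for all $u,v$, then
$\E\sup_uX_u\le\E\sup_uY_u$.
\item[(F2)] $\hat R_S\le\sqrt{\pi/2}\,\hat G_S$. This is Jensen's inequality
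applied to the absolute values of the Gaussian variables.
\item[(F3)] (\cite{AG}.) There are
$2^q\prod_{j=1}^q(2^j+1)\le2^{3q^2}$ pure stabilizer states on $q$ qubits.
Two distinct ones have squared overlap at most $1/2$. Clifford gates,
appending $\ket0$, and projecting a qubit onto $\bra0$ or $\bra1$ map a
stabilizer state to a multiple of a stabilizer state.
\item[(F4)] (Spencer \cite{Spencer}, in the rounding form given by
Ref.~\cite{LSV}.) For every $A\in[-1,1]^{N\times N}$ and $p\in[0,1]^N$ there
is $v\in\{0,1\}^N$ with $\norm{A(p-v)}_\infty\lesssim\sqrt N$.
\end{enumerate}

Call a random matrix $X$ \emph{subgaussian} if
\begin{equation}\label{eq:subg}
\Pr\big[|\inner XA|\ge t\big]\le4e^{-t^2/4}
\qquad\text{for all $t>0$ and all $A$ with }\norm A_2=1 .
\end{equation}
This holds if the real and imaginary parts of the entries are independent
standard Gaussians. It also holds if each entry is zero or an independent
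uniform sign, by Hoeffding's inequality for the real and imaginary parts of
$\inner XA$.

A \emph{rotation} of angle $|\theta|$ is a unitary $e^{i\theta P}$, where $P$
is a Hermitian Pauli operator on any number of qubits. It is either a global
phase or a Clifford conjugate of the single-qubit gate $e^{i|\theta|Z}$.

\begin{lem}\label{lem:angle}
A rotation can be implemented without ancillas at cost at most its angle.
Conversely, there is an absolute constant $C_0$ such that every one- or
two-qubit unitary $V$ is, up to a phase, a product of Clifford gates and
rotations of total angle at most $C_0\gamma(V)$.
\end{lem}

\begin{proof}
Let $S_\pm=e^{\pm i\pi Z/4}$. The identity
\[
e^{i\theta Z}\rho e^{-i\theta Z}=\cos^2\!\theta\,\rho+\sin^2\!\theta\,Z\rho Z
+\sin\theta\cos\theta\,\big(S_+\rho S_+^\dagger-S_-\rho S_-^\dagger\big)
\]
gives $\gamma(e^{i\theta Z})\le|\sin\theta\cos\theta|\le|\theta|$.

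For the converse, regard $V$ as a two-qubit gate. Let $\gamma=\gamma(V)$, and
let $J$ be the pure four-qubit Choi state of $V$. Then
$J=(1+\gamma)\tau_1-\gamma\tau_2$, where $\tau_1$ and $\tau_2$ are mixtures of
stabilizer states. (If $\mathcal O$ acts on more qubits, set them to $\ket0$
and trace them out.) Since $\Tr[\tau_1J]\ge1/(1+\gamma)$, we have
$\Tr\tau_1^2\ge2\Tr[\tau_1J]-1\ge1-2\gamma$. Write $\tau_1=\sum_jp_js_j$ with
distinct pure stabilizer states $s_j$ and with $p_1$ the largest weight. By
(F3),
\[
2\gamma\ge1-\Tr\tau_1^2\ge\tfrac12\Big(1-\sum_jp_j^2\Big)\ge\tfrac12(1-p_1).
\]
Hence $\norm{J-s_1}_1\le\norm{J-\tau_1}_1+\norm{\tau_1-s_1}_1\le10\gamma$.

A two-qubit marginal of a stabilizer state is either $I/4$ or at trace-norm
distance at least $1$ from it. So if $\gamma<1/10$, then $s_1$ is maximally
entangled and is the Choi state of a Clifford unitary $Q$. It follows that
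$\norm{e^{i\phi}Q^\dagger V-I}_2\lesssim\gamma$ for some $\phi$. The map
$(\theta_P)_P\mapsto\prod_Pe^{i\theta_PP}$, with the sixteen Pauli operators
in a fixed order, has invertible derivative at $0$ as a map into $U(4)$. By
the inverse function theorem it has a Lipschitz inverse near $I$. This proves
the claim when $\gamma$ is below an absolute constant $\gamma_0>0$. For
$\gamma\ge\gamma_0$, the Cartan decomposition writes $V$, up to a phase, as a
product of fifteen rotations of angle at most $\pi/2$ each.
\end{proof}

\section{Proof of Theorem 1}\label{app:main}

\subsection{Upper bound}

We start from the counting argument of Refs.~\cite{LKS,GKW}, with the
refinement for bounded width used in Ref.~\cite{Berry}.

\begin{lem}\label{lem:count}
Fix $\Delta\in\mathbb R$ and $k\ge0$. Consider all branches, of all protocols
with $a$ ancillas, that consist of Clifford gates, measurements and $k$ gates
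$e^{i\Delta Z}$. Up to scalar multiples, they have at most $2^{54d_a(k)}$
nonzero Kraus operators.
\end{lem}

\begin{proof}
Apply a CNOT from a qubit to an extra qubit in the state
$\ket\Delta=e^{i\Delta Z}\ket+$, and project the extra qubit onto $\bra0$. This
applies $e^{i\Delta Z}/\sqrt2$. So the Kraus operator is proportional to
$T(I\otimes\ket\Delta^{\otimes k})$, where $T$ is a map from $n+k$ qubits to
$n$ qubits built from the operations in (F3). The Choi vector of $T$ is
proportional to a stabilizer state on $2n+k$ qubits, which leaves at most
$2^{3(2n+k)^2}$ possibilities.

Let $w=n+a$. If $k\le w$, then $k^2\le nk+k\min\{a,k\}$, so
$3(2n+k)^2\le15d_a(k)$. If $k>w$, cut the branch into
$\lceil k/w\rceil\le2k/w$ consecutive pieces, each containing $w$ of the gates
$e^{i\Delta Z}$ except possibly the last. Each piece is an operator on $w$
qubits, so by the same argument it has at most $2^{27w^2}$ possibilities up
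to a scalar. The total is at most $2^{54wk}$, and $wk\le d_a(k)$ because
$k>a$.
\end{proof}

A protocol can have arbitrarily many branches, each of tiny probability, and
conditioning on one branch can magnify any approximation error. The next
proposition avoids this difficulty by decomposing each branch exactly and
then summing over the branches.

\begin{prop}\label{prop:key}
Let $\sigma$ be an $n$-qubit state, and let $X$ be a subgaussian
$2^n\times2^n$ matrix. Then
\begin{equation}\label{eq:key}
\E\,\sup\sum_{b:\ \mathrm{cost}(b)\le\Gamma}\big|\inner X{K_b\sqrt\sigma}\big|^2
\lesssim d_a(\Gamma^2),
\end{equation}
where the supremum is over all protocols with $a$ ancillas.
\end{prop}

\begin{proof}
Put $\Lambda=C_0\Gamma$ and $\Delta=1/(1+\Lambda)$.

\emph{Step 1: a random variable that does not depend on the protocol.}
Take one representative $K$ of each class counted in Lemma~\ref{lem:count}
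with $K\sqrt\sigma\ne0$. Let $\mathcal A_k$ be the set of the resulting
matrices $K\sqrt\sigma/\norm{K\sqrt\sigma}_2$, and define
\[
h(X)=\sup_{k\ge0}\ \max_{A\in\mathcal A_k}\frac{|\inner XA|}{\sqrt{d_a(k)}}.
\]
Since $d_a(k)\ge k+1$, a union bound gives, for $t\ge20$,
\[
\Pr[h(X)>t]\le4\sum_{k\ge0}2^{54d_a(k)}e^{-t^2d_a(k)/4}
\le4\sum_{k\ge0}e^{-t^2(k+1)/8}.
\]
Therefore $\E\,h(X)^2\lesssim1$.

\emph{Step 2: an exact decomposition of each branch.}
Fix a protocol. By Lemma~\ref{lem:angle}, and by splitting rotations into
smaller ones, rewrite its gates using Clifford gates and gates
$e^{i\theta Z}$ with $0\le\theta\le\Delta$. Each $K_b$ changes only by a
phase. On every branch whose original cost was at most $\Gamma$, the angles
sum to at most $\Lambda$. Comparing eigenvalues gives the identity
(cf.~Refs.~\cite{BBCCGH,GD})
\begin{equation}\label{eq:interp}
e^{i\theta Z}=\frac{\sin(\Delta-\theta)}{\sin\Delta}\,I
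+\frac{\sin\theta}{\sin\Delta}\,e^{i\Delta Z}
=\zeta_\theta\big[(1-p_\theta)I+p_\theta e^{i\Delta Z}\big].
\end{equation}
Both coefficients are nonnegative, so $p_\theta\in[0,1]$. Because
$\Delta\le1$,
\[
\zeta_\theta=\frac{\cos(\Delta/2-\theta)}{\cos(\Delta/2)}
=\cos\theta+\tan(\Delta/2)\sin\theta\in[1,1+\theta\Delta],
\qquad
p_\theta\le\frac{\sin\theta}{\sin\Delta}\le\frac{2\theta}\Delta .
\]

Independently at every node of the tree, replace $e^{i\theta Z}$ by
$e^{i\Delta Z}$ with probability $p_\theta$ and by $I$ otherwise. Denote these
choices by $\omega$. Let $K_{b,\omega}$ be the new Kraus operator of the
branch $b$, and let $k_{b,\omega}$ be the number of gates $e^{i\Delta Z}$ on
it. Every $\omega$ gives a valid protocol, so
\begin{equation}\label{eq:complete}
\sum_b\norm{K_{b,\omega}\sqrt\sigma}_2^2=1 .
\end{equation}

Now let $b$ have cost at most $\Gamma$. Its Kraus operator is linear in each
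gate, so Eq.~\eqref{eq:interp} gives
\[
K_b=\zeta_b\,\E_\omega K_{b,\omega},\qquad 1\le\zeta_b\le e^{\Lambda\Delta}\le e .
\]
The variable $k_{b,\omega}$ is a sum of independent Bernoulli variables. Its
mean satisfies $\nu\le2\Lambda(1+\Lambda)\lesssim1+\Gamma^2$, and its second
moment is at most $\nu+\nu^2$. Hence
\begin{equation}\label{eq:meand}
\E_\omega d_a(k_{b,\omega})\le n^2+n\nu+\nu\min\{a,1+\nu\}
\le2d_a(\nu)\lesssim d_a(\Gamma^2).
\end{equation}
For the last step, both sides are of order $n^2$ if $\Gamma\le1$. Otherwise,
use $d_a(Ct)\le C^2d_a(t)$ for $C\ge1$.

\emph{Step 3: summing over branches.}
By the definition of $h$ and the Cauchy--Schwarz inequality,
\[
\big|\inner X{K_b\sqrt\sigma}\big|^2
\le e^2h(X)^2\Big(\E_\omega\sqrt{d_a(k_{b,\omega})}\,\norm{K_{b,\omega}\sqrt\sigma}_2\Big)^2
\le e^2h(X)^2\;\E_\omega d_a(k_{b,\omega})\;\E_\omega\norm{K_{b,\omega}\sqrt\sigma}_2^2 .
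\]
By Eqs.~\eqref{eq:complete} and \eqref{eq:meand}, the sum in
Eq.~\eqref{eq:key} is $\lesssim h(X)^2d_a(\Gamma^2)$ for every protocol. Step 1
completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $z_i=(\rho_i,E_i)$ and $\sigma=\frac1m\sum_i\rho_i$. We have
$f_U(z_i)=\norm{\sqrt{E_i}\,U\sqrt{\rho_i}}_2^2\le1$. Thus
$|f_U(z_i)-f_V(z_i)|\le2\norm{(U-V)\sqrt{\rho_i}}_2$, and
\[
\sum_{i=1}^m\big(f_U(z_i)-f_V(z_i)\big)^2\le4m\norm{(U-V)\sqrt\sigma}_2^2 .
\]
Let the entries of $X$ have independent standard Gaussian real and imaginary
parts. By (F1),
\[
\hat G_S\big(\cF(\cU_a(\Gamma))\big)\le\frac2{\sqrt m}\,
\E\sup_{U\in\cU_a(\Gamma)}\mathrm{Re}\,\inner X{U\sqrt\sigma}.
\]
If a protocol implements $U$, then $K_b=c_bU$ with $\sum_b|c_b|^2=1$, so
$|\inner X{U\sqrt\sigma}|^2=\sum_b|\inner X{K_b\sqrt\sigma}|^2$.
Proposition~\ref{prop:key} and Jensen's inequality give
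$\hat G_S\lesssim\sqrt{d_a(\Gamma^2)/m}$. Also $\hat G_S\le1$, since
$0\le f_U\le1$. The bound on $\hat R_S$ follows from (F2).
\end{proof}

The bound remains true if only the expected cost is at most $\Gamma$, because
the branches of cost at most $2\Gamma$ then carry at least half of
$\sum_b|c_b|^2$.

\subsection{Two constructions}

Parts (b) and (c) of the next lemma adapt the teleported encoding of
Ref.~\cite{Cesa} and the measurement-based uncomputation of
Ref.~\cite{Gidney}. The circuits in (a) and (d) are standard. What matters
here is their cost.

\begin{lem}\label{lem:onehot}
Let $L=2^t$, and index $L$ ancillas by $\{0,1\}^t$.
\begin{enumerate}
\item[(a)] The state $\ket{W_L}$ can be prepared on them at cost at most
$\pi\sqrt L$.
\item[(b)] Given $\ket{W_L}$ and one more ancilla, the isometry
$\ket x\mapsto\ket x\ket{e_x}$, $x\in\{0,1\}^t$, can be applied at no cost.
\item[(c)] This isometry can be inverted on its range at no cost.
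\item[(d)] Without measurements, the isometry and its inverse each cost at
most $3L$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The gate $\exp[i\beta(Y\otimes X-X\otimes Y)/2]$ is a product of two
commuting rotations of angle $\beta/2$. It fixes $\ket{00}$ and maps
$\ket{10}$ to $\cos\beta\ket{10}+\sin\beta\ket{01}$. Number the qubits from $1$
to $L$ and flip the first. For $j=L,L-1,\dots,2$, apply this gate to qubits
$1$ and $j$ with $\sin\beta=j^{-1/2}$. Before step $j$ the amplitude on qubit
$1$ is $\sqrt{j/L}$, so every qubit ends with amplitude $L^{-1/2}$. The total
angle is at most $\frac\pi2\sum_{j\le L}j^{-1/2}\le\pi\sqrt L$.

(b) For $j=1,\dots,t$, use the extra ancilla to measure the parity of $x_j$
and of all the qubits $y$ with $y_j=1$. On $\ket x\ket{e_y}$, the outcomes form
the string $x\oplus y$. The outcome $r$ therefore maps $\ket x\ket{W_L}$ to
$L^{-1/2}\ket x\ket{e_{x\oplus r}}$. Now permute the qubits by
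$y\mapsto y\oplus r$, which is a Clifford operation.

(c) Write $x=(x',x_t)$. For every $y'\in\{0,1\}^{t-1}$, apply a CNOT from qubit
$(y',1)$ to qubit $(y',0)$. The qubits $(\cdot,0)$ now hold $e_{x'}$, and the
qubits $(\cdot,1)$ hold $x_te_{x'}$. Measure the latter in the $X$ basis, with
outcomes $s_{y'}$. Up to a factor independent of $x$, this multiplies the
state by $(-1)^{x_ts_{x'}}$. Cancel the sign by applying $CZ$ between $x_t$ and
each qubit $(y',0)$ with $s_{y'}=1$. Repeat with $x'$ in place of $x$, until a
single qubit in the state $\ket1$ remains.

(d) Start with one qubit in $\ket1$. Given $e_{x'}$, controlled on $x_t$, swap
each of its qubits with a fresh qubit. This produces $e_x$. In total one uses
$L-1$ controlled swaps, each made of Clifford gates and seven rotations of
angle $\pi/8$.
\end{proof}

\begin{lem}\label{lem:phase}
There is an absolute constant $C_1$ with the following property. For all
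$L\ge1$, $s\ge0$ and $\phi:\{1,\dots,L\}\times\{0,1\}^s\to\mathbb R$, some
circuit on $L+s$ qubits, with no ancillas or measurements and of cost at most
$C_12^{s/2}$, acts up to a global phase as
\[
\ket{e_j}\ket u\mapsto e^{i\phi(j,u)}\ket{e_j}\ket u .
\]
\end{lem}

\begin{proof}
For each $j$, apply (F4) to the matrix $((-1)^{c\cdot u})_{c,u\in\{0,1\}^s}$
and to the vector of fractional parts of $\phi(j,\cdot)/2\pi$. After changing
the values of $\phi$ by multiples of $2\pi$, we obtain
\[
\phi(j,u)=\sum_{c\in\{0,1\}^s}\hat\phi(j,c)(-1)^{c\cdot u},\qquad
|\hat\phi(j,c)|\le\beta:=C_12^{-s/2}\quad\text{for all }j,c .
\]
For each $c$, the vector $\hat\phi(\cdot,c)/\beta$ lies in $[-1,1]^L$ and is a
convex combination of the vertices of this cube. Thus
$\hat\phi(j,c)=\beta\sum_{v\in\{0,1\}^L}\lambda_{c,v}(-1)^{v_j}$, with
$\lambda_{c,v}\ge0$ and $\sum_v\lambda_{c,v}=1$. The Pauli operator
$Z^v=\bigotimes_jZ^{v_j}$ satisfies $Z^v\ket{e_j}=(-1)^{v_j}\ket{e_j}$.
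Therefore
\[
\prod_{c,v}\exp\big(i\beta\lambda_{c,v}\,Z^v\otimes Z^c\big)
\]
has the required action. Its total angle is $2^s\beta=C_12^{s/2}$, whatever
the value of $L$.
\end{proof}

\subsection{Lower bound}

\begin{lem}\label{lem:shatter}
If $\Gamma\le2^{n/4}$, then $\cF(\cU_a(\Gamma))$ shatters
$\Omega(d_a(\Gamma^2))$ samples. The subclass without intermediate
measurements shatters $\Omega(n^2+n\Gamma^2+\Gamma^2\min\{a,\Gamma\})$ samples.
\end{lem}

\begin{proof}
It suffices to obtain each term separately.

\emph{The term $n^2$.} Let $q=\lfloor n/2\rfloor$. For each
$A\in\mathbb F_2^{q\times q}$, the map $\ket{u,v}\mapsto\ket{u,v+Au}$ is a
Clifford unitary. On the input $\ket{e_j,0}$, the $i$th qubit of the second
register ends in the state $\ket{A_{ij}}$. This shatters $q^2$ samples.

If $\Gamma$ is below any fixed constant, the other terms are $O(n^2)$. So
assume that $\Gamma$ is large, and let $s$ be the largest integer with
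$\max\{C_1,\pi\}\,2^{s/2}\le\Gamma/2$. Then $2^s\asymp\Gamma^2$ and
$1\le s\le n/2$. Write $u=(u',u_s)$, and apply Lemma~\ref{lem:phase} with
$\phi(j,u)=\pi g(j,u')u_s$ for an arbitrary Boolean function $g$. Conjugating
the last qubit by a Hadamard gate gives
\begin{equation}\label{eq:label}
\ket{e_j}\ket{u'}\ket0\mapsto\ket{e_j}\ket{u'}\ket{g(j,u')}
\end{equation}
at cost at most $\Gamma/2$. Reading the last qubit shatters $L2^{s-1}$
samples. It remains to provide the register $\ket{e_j}$.

\emph{The term $n\Gamma^2$.} Use $L=n-s\ge n/2$ data qubits, and make $e_j$
part of the input.

\emph{The term $\Gamma^2\min\{a,\Gamma^2\}$.} If $a\le1$, the previous term
dominates. Otherwise let $L=2^t$ be the largest power of two that is at most
$\min\{a-1,2^s\}$. Then $t+s\le n$. Give $j$ in binary on $t$ data qubits.
Compute $e_j$ by Lemma~\ref{lem:onehot}(a,b), apply the circuit of
Eq.~\eqref{eq:label}, and erase $e_j$ by Lemma~\ref{lem:onehot}(c). This
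implements a unitary on the data, and the additional cost is at most
$\pi\sqrt L\le\Gamma/2$.

\emph{The term $\Gamma^2\min\{a,\Gamma\}$ without measurements.} Proceed in the
same way with Lemma~\ref{lem:onehot}(d), taking for $L$ the largest power of
two that is at most $\min\{a,\Gamma/12\}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that $d$ samples are shattered. After discarding some of them, we may
assume that $d\le m$. Form $S$ by repeating each at least
$\lfloor m/d\rfloor\ge m/(2d)$ times, and let $Y_j$ be the sum of the signs
attached to the $j$th sample. Khintchine's inequality gives
\[
\hat R_S\ge\frac1m\sum_{j=1}^d\E\max\{Y_j,0\}
=\frac1{2m}\sum_{j=1}^d\E|Y_j|\gtrsim\sqrt{d/m}.
\]
Together with Lemma~\ref{lem:shatter} and (F2), this proves the lower bounds,
including the claim for $a\le\Gamma$.

For every term except $n^2$, the output is a basis state in which only the
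label depends on $g$. The effect can then be replaced by a basis projector.
If $\Gamma^2\ge n$ and $\Gamma$ is large, these terms dominate. If
$\Gamma^2\ge n$ and $\Gamma$ is bounded, then $d_a(\Gamma^2)$ is bounded, and
it suffices that the identity and a bit flip shatter one basis sample.
\end{proof}

\section{Proof of Theorem 2}\label{app:synth}

\begin{proof}
\emph{Diagonal unitaries.} Consider a diagonal unitary on $q\le n$ qubits. Let
$L=2^t$ be the largest power of two that is at most $\min\{a-1,2^{q/2}\}$.
Encode the first $t$ qubits by Lemma~\ref{lem:onehot}(a,b), apply
Lemma~\ref{lem:phase} with $s=q-t$, and erase the encoding by
Lemma~\ref{lem:onehot}(c). The implementation is exact, and its cost is at
most
\[
\pi\sqrt L+C_1\sqrt{2^q/L}\lesssim2^{q/4}+\sqrt{2^q/a}.
\]
Without measurements, use Lemma~\ref{lem:onehot}(d) and the largest power of
two $L\le\min\{a,2^{q/3}\}$. The cost is then at most
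$6L+C_1\sqrt{2^q/L}\lesssim2^{q/3}+\sqrt{2^q/a}$.

\emph{States.} We use the decomposition of Ref.~\cite{GR}. For
$q=1,\dots,n$, rotate qubit $q$ about the $Y$ axis by an angle that depends on
the first $q-1$ bits, chosen to give the correct conditional distribution of
bit $q$. Then set the phases with a diagonal unitary. Step $q$ is a Clifford
conjugate of a diagonal unitary on $q$ qubits. The costs form geometric
series, whose sums have the stated orders.

\emph{Converse.} Apply Proposition~\ref{prop:key} with $\sigma=\proj{0^n}$ and
$X=2^{n/2}\ket{\psi_g}\!\bra{0^n}$. One column of $X$ consists of independent
uniform signs and the others vanish, so $X$ is subgaussian. The fidelity of
the prepared state with $\psi_g$ is
\[
\sum_b\big|\bra{\psi_g}K_b\ket{0^n}\big|^2=2^{-n}\sum_b\big|\inner X{K_b\sqrt\sigma}\big|^2,
\]
which proves Eq.~\eqref{eq:converse}.

Suppose that every $\psi_g$ can be prepared with a fixed positive fidelity at
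cost $\Gamma$. Then $d_a(\Gamma^2)=\Omega(2^n)$. For $a\ge n$ we have both
$d_a(\Gamma^2)\le(n+\Gamma^2)^2$ and $d_a(\Gamma^2)\le n^2+2a\Gamma^2$. For
large $n$, these give $\Gamma=\Omega(2^{n/4})$ and
$\Gamma=\Omega(\sqrt{2^n/a})$. The same bounds hold for diagonal unitaries,
since $O_g$ prepares $\psi_g$ from a stabilizer state. Finally,
$\sqrt{2^n/a}\ge2^{n/3}$ when $a\le2^{n/3}$, which proves the last claim.
\end{proof}

\section{Proof of Theorem 3}\label{app:renyi}

In this appendix, constants may depend on $\alpha$ and $\varepsilon$. For a
pure qubit state, put $\delta=1-\max_ir_i^2\in[0,2/3]$. Its fidelity with the
nearest stabilizer state is $(1+\sqrt{1-\delta})/2\ge1-\delta$. If $\delta=0$,
then $M_\alpha=0$. Otherwise
\begin{equation}\label{eq:Mdelta}
M_\alpha\asymp
\begin{cases}
\delta^\alpha,&\alpha<1,\\
\delta\log(1/\delta),&\alpha=1,\\
\delta,&\alpha>1.
\end{cases}
\end{equation}
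To see this, let $\Sigma=\sum_{i:\,r_i\neq0}|r_i|^{2\alpha}$. For $\alpha<1$ we
have $\delta^\alpha-\delta\le\Sigma-1\le2\delta^\alpha$, and
$\delta\le(2/3)^{1-\alpha}\delta^\alpha$. For $\alpha>1$ we have
$(1-\delta)^\alpha\le\Sigma\le(1-\delta)^{\alpha-1}$. For $\alpha=1$, the
Shannon entropy of $(r_1^2,r_2^2,r_3^2)$ lies between $H(\delta)$ and
$H(\delta)+\delta\log2$, where $H$ is the binary entropy.

\subsection{Upper bound}

\emph{$W$ states.} Let $L\ge2$, fix a small constant $\beta>0$, and put
$\eta=\sqrt{\beta/L}$. Take $L$ copies of the state proportional to
$\ket0+\eta\ket1$ and measure $Z^{\otimes L}$. The parity is odd with
probability at least $L\eta^2(1+\eta^2)^{-L}\ge\beta e^{-\beta}$. In that case
the fidelity with $\ket{W_L}$ is
\[
\frac{L\eta^2}{\sum_{j\text{ odd}}\binom Lj\eta^{2j}}\ge\frac\beta{\sinh\beta}\ge1-\beta^2 .
\]
With $\lceil3\beta^{-1}\ln(1/\beta)\rceil$ attempts, the probability that all
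fail is at most $\beta$. We therefore obtain $\ket{W_L}$ within trace distance
$2\beta$. The supply consists of $O(L)$ identical qubits with
$\delta\asymp1/L$. By Eq.~\eqref{eq:Mdelta}, its entropy is
$O(L^{1-\alpha})$, $O(\log L)$ or $O(1)$ in the three cases.

\emph{Oracles.} Add a dummy bit if $n$ is odd. By Example 2 and
Lemma~\ref{lem:onehot}(b,c), two copies of $\ket{W_L}$ with
$L=2^{\lceil n/2\rceil}$ suffice to implement any $O_g$ by stabilizer
operations. With the approximate copies, the diamond distance is at most
$4\beta$. This proves the upper bound for oracles.

\emph{States.} It suffices to prepare any $\psi$ within distance
$\varepsilon/2$ using stabilizer operations and $O(1)$ oracles $O_g$ on
$n+O(1)$ bits, and then to choose $\beta$ small enough. Reductions of this
type appear in Refs.~\cite{Rosenthal,GKW}. We give one that needs no other
non-Clifford gates.

The Clifford group is a unitary $2$-design \cite{Dankert}, so some Clifford
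unitary $Q$ satisfies $\sum_x|\bra xQ\ket\psi|^4\le2/(2^n+1)$. Put
$v(x)=2^{n/2}\bra xQ\ket\psi$. For uniform $x$ we have $\E_x|v|^2=1$ and
$\E_x|v|^4\le2$. Let $B\ge4$ be a power of two. Replace $v(x)$ by $0$ wherever
$|v(x)|>B$. Then round the real and imaginary parts of $v(x)/B$ to the nearest
average of $B^2$ signs, which changes each by at most $B^{-2}$ and leaves $0$
fixed. For a suitable Boolean function $g$, the result is
\[
\tilde v(x)=\frac1B\sum_{j=1}^{B^2}\sum_{c\in\{0,1\}}i^c(-1)^{g(x,j,c)},
\qquad\text{with}\qquad
\E_x|v-\tilde v|^2\le\frac{2}{B^2}+\frac2{B^2}.
\]
Prepare the uniform superposition over $(x,j,c)$. Apply $O_g$ and the
Clifford phase $i^c$, and measure the qubits of $(j,c)$ in the $X$ basis. If
all outcomes are $+$, the unnormalized state is
$(2B)^{-1}2^{-n/2}\sum_x\tilde v(x)\ket x$. This happens with probability at
least $1/(16B^2)$, and the normalized state is within $O(1/B)$ of
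$Q\ket\psi$. Take $B$ of order $1/\varepsilon$, allow
$O(B^2\log(1/\varepsilon))$ attempts, and apply $Q^\dagger$. \qed

\subsection{Lower bound}

It suffices to consider the states $\psi_g$. Suppose that each of them can be
prepared within distance $\varepsilon\le1/2$ from a supply of entropy at most
$M$. Given a threshold $\tau>0$, replace each qubit of the supply that has
$\delta_j<\tau$ by its nearest stabilizer state. The infidelity between the
old and new supplies is at most $\kappa=\sum_{\delta_j<\tau}\delta_j$. By
Eq.~\eqref{eq:Mdelta}, we can ensure that $\kappa\le1/64$ while keeping at
most $k$ non-stabilizer qubits, as follows.
\begin{itemize}
\item If $\alpha<1$, then $\kappa\lesssim\tau^{1-\alpha}M$, and
$O(M/\tau^\alpha)$ qubits are kept. Taking $\tau^{1-\alpha}$ to be a small
multiple of $1/M$ gives $k=O(M^{1/(1-\alpha)})$.
\item If $\alpha=1$ and $\tau<1$, then $\kappa\lesssim M/\log(1/\tau)$, and
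$O(M/\tau)$ qubits are kept. Taking $\log(1/\tau)$ to be a large multiple of
$M+1$ gives $k=2^{O(M+1)}$.
\item If $\alpha>1$, then $\sum_j\delta_j\lesssim M$. So $k=0$ is possible
whenever $M$ is below a positive constant.
\end{itemize}
The replacement moves the supply by at most $1/8$ in trace distance. If
$k\ge1$, also round each kept qubit to a fixed net of size $O(k^2)$ and
precision $1/(8k)$. This moves the supply by at most a further $1/8$.

The output still has fidelity at least $1/4$ with $\psi_g$, and hence so does
the pure output of some branch. That output is obtained from at most $k$ net
states by a map built from the operations in (F3). As in
Lemma~\ref{lem:count}, it belongs to a fixed set of $2^{O((n+k)^2)}$ states. By
Eq.~\eqref{eq:subg}, any one state has fidelity at least $1/4$ with at most a
fraction $4\exp(-2^n/16)$ of the states $\psi_g$. Therefore
$(n+k)^2=\Omega(2^n)$, and $k=\Omega(2^{n/2})$ for large $n$. In the three
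cases this gives $M=\Omega(2^{(1-\alpha)n/2})$, $M=\Omega(n)$ and
$M=\Omega(1)$. \qed

\section{Proof of Proposition 4 and results about other complexity measures}\label{app:gen}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
For a loss with values in $[0,1]$, with probability at least $1-\delta$ the
difference $er_D-er_S$ is uniformly at most twice the empirical Rademacher
complexity of the loss class plus $3\sqrt{\ln(2/\delta)/(2m)}$
\cite{BM,MRT}. The classes $\{1-f_U\}$ and $\{f_U\}$ have the same Rademacher
complexity. The first claim now follows from Theorem~\ref{thm:main}.

For the second, take the $d=\Omega(d_a(\Gamma^2))$ shattered samples
$(\rho_j,E_j)$ of Lemma~\ref{lem:shatter}. Represent the point $j$ with label
$1$ by $(\rho_j,E_j)$, and with label $0$ by $(\rho_j,I-E_j)$. A channel then
defines a randomized classifier on $d$ points, and its loss is the
probability of misclassification. The class $\cU_a(\Gamma)$ realizes every
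deterministic classifier. For this problem, every learner has worst-case
expected excess error $\Omega(\min\{1,\sqrt{d/m}\})$ \cite{DL,MRT}.
\end{proof}

The fat-shattering dimension at scale $\varepsilon$ is the largest $d$ for
which there are samples $z_1,\dots,z_d$ and thresholds $t_1,\dots,t_d$ such
that every sign pattern $(\epsilon_j)$ has a function $f$ with
$\epsilon_j(f(z_j)-t_j)\ge\varepsilon$ for all $j$. On such samples
$\hat R_S\ge\varepsilon$, so Theorem~\ref{thm:main} gives
$d\lesssim d_a(\Gamma^2)/\varepsilon^2$. For $\varepsilon\le1/2$ and
$\Gamma\le2^{n/4}$, Lemma~\ref{lem:shatter} gives $d\gtrsim d_a(\Gamma^2)$.

The pseudo-dimension requires only a positive margin. For a Boolean function
$g$ on $n-1$ bits, apply a Hadamard gate to the last qubit and then
$\exp(i\eta\,O_g\otimes Y)$. Expanding $O_g$ in Pauli operators writes this
unitary as a product of commuting rotations, whose total angle is at most
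$\eta\,2^{(n-1)/2}$ by Parseval's identity and the Cauchy--Schwarz inequality.
The input $\ket{x,0}$ is returned with probability
$(1+(-1)^{g(x)}\sin2\eta)/2$. Since $\eta>0$ can be arbitrarily small,
$\cF(\cU_0(\Gamma))$ has pseudo-dimension at least $2^{n-1}$ for every
$\Gamma>0$.

\end{document}
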